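# Minimizers of Rescaled α-Potentials over Compact Policy Classes: A Short Proof by Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Wang, Zhang and Di proved that the rescaled α-potential of a decentralized multi-vehicle game has a minimizer, and that every minimizer is an approximate Nash equilibrium. We give a short proof under their hypotheses: Lipschitz dynamics, compact action sets, compact classes of locally Lipschitz policies, continuous costs of at most quadratic growth, and a bounded, continuous, even interaction kernel. Existence follows from Fatou's lemma and one Itô identity for a discounted square, used twice. The proof needs no exit times, higher moments, stability theorem or uniform integrability of the costs. The equilibrium bound follows from one subtraction, which also improves its constant by a factor of at least two when the kernel is nonnegative.

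**Key words.** α-potential games, decentralized control, Nash equilibrium, lower semicontinuity.

## 1 Introduction

How much stochastic analysis is needed to show that a multi-vehicle game has an approximate equilibrium? In the model of Hu, Wang, Zhang and Di [6], each vehicle steers a diffusion by feedback on its own state and pays for proximity to the others through possibly asymmetric weights. Their main theorem [6, Theorem 4.3] associates a function $\Phi^p$ with each vector $p$ of positive scaling weights. It states that $\Phi^p$ attains its minimum over compact policy classes, and that each minimizer is an approximate Nash equilibrium (NE) with an explicit error. Their exact equilibria and social-efficiency bounds are built on these minimizers.

**Challenges in the existence proof.** The policies are only locally Lipschitz, with no common Lipschitz constant. The noise may be degenerate and controlled, and the costs may be unbounded in both directions.

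The proof in [6] first bounds fourth moments uniformly over policies. It then stops the states on leaving a ball, applies a stability theorem, and removes the stopping with the Cauchy–Schwarz and Markov inequalities. A second argument of this kind is needed for the controls, and Vitali's theorem concludes.

**Our work.** We prove the whole theorem, under the same hypotheses, without these steps (Theorem 4.2). The proof rests on three observations.

- A bounded, locally Lipschitz policy satisfies $|\phi(t,y)-\phi(t,x)|\le \ell(|x|)\,|y-x|$ for *all* $y$. Hence one random discount factor, built from the limiting trajectory alone, serves an entire convergent sequence of policies. It gives convergence of states and controls in a single inequality.
- The same Itô identity with a constant discount rate produces a cost that grows quadratically and has the same expectation under every policy. Adding a multiple of it makes the integrands of $\Phi^p$ bounded below, so Fatou's lemma applies.
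- Subtracting $\Phi^p$ from a player's rescaled cost displays the equilibrium error directly (Proposition 4.1).

Beyond elementary measure theory and martingale facts, we use only Itô's formula and the textbook well-posedness theorem that is needed to define the game.

**Organization of the paper.** Section 2 discusses earlier work, and Section 3 recalls the game. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

## 2 Related work

### 2.1 Potential and α-potential games

Exact and weighted potential games are due to Monderer and Shapley [9]. They are characterized by splitting each cost into a common part and a part that the player cannot influence; see [2] for static games and [5] for dynamic games. The α-potential relaxation was developed in [3, 4], and [11] treats linear-quadratic games with decentralized policies.

For the present model, the unscaled equilibrium bound appears in [1], without an existence statement. Both [1] and [6] derive the bound by applying [5, Theorem 3.1] to an auxiliary symmetric game. Our Proposition 4.1 is the underlying splitting written out directly, and we claim no new idea there. The main simplification concerns existence, for which the proof in [6] is the only earlier one we know at this generality.

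### 2.2 Continuity of costs and discounting

Combining compactness with Fatou's lemma is the classical direct method. Continuity of costs in a weaker topology on policies is proved in [12] for nondegenerate diffusions, whereas the present model includes deterministic vehicles.

Our two devices are borrowed from other settings. Discounting the squared distance between two solutions, at a rate depending on only one of them, is familiar from Schmalfuss's work on the stochastic Navier–Stokes equation [13] and from the theory of locally monotone equations [7]. Adding a total derivative to a cost without changing its minimizers is Carathéodory's method of equivalent problems, known in reinforcement learning as potential-based shaping [10]. Our contribution is to show that these two devices together replace the localization and integrability arguments of [6].

## 3 Methodology

### 3.1 Problem setup

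We use the model of [6, Section 3.1]. Fix $T>0$, players $[N]=\{1,\dots,N\}$, and an $m$-dimensional Brownian motion $W$ with its augmented filtration. Player $i$ has a compact action set $A_i\subset\mathbb R^k$ and a nonempty policy class $\Pi_i\subset C([0,T]\times\mathbb R^d;A_i)$. Each policy is locally Lipschitz in space in the usual sense: on each ball it has a Lipschitz constant valid for all $t$. This constant may depend on the policy.

Under a profile $\phi\in\Pi=\prod_i\Pi_i$, the state and cost of player $i$ are

$$
dX_{i,t}=b_i\big(X_{i,t},\phi_i(t,X_{i,t})\big)\,dt+\sigma_i\big(X_{i,t},\phi_i(t,X_{i,t})\big)\,dW_t,\qquad X_{i,0}=\xi_i\in\mathbb R^d,
\tag{3.1}
$$

$$
J_i(\phi)=\mathbb E\bigg[\int_0^T\Big(f_i\big(X_{i,t},\phi_i(t,X_{i,t})\big)+\sum_{j\ne i}\lambda_{ij}K(X_{i,t}-X_{j,t})\Big)dt+g_i(X_{i,T})\bigg].
\tag{3.2}
$$

Here $b_i,\sigma_i$ are Lipschitz on $\mathbb R^d\times A_i$, and $\lambda_{ij}\ge0$. The costs $f_i,g_i$ are continuous with at most quadratic growth. The kernel $K$ is bounded, continuous and even.

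**Definition 3.1.** A profile $\phi\in\Pi$ is an *$\epsilon$-NE* if $J_i(\phi)\le J_i(\phi')+\epsilon$ for every $i$ and every $\phi'\in\Pi$ that differs from $\phi$ only in component $i$.

**Assumption 1.** Each $\Pi_i$ is compact in the compact-open topology, which is the metrizable topology of locally uniform convergence.

**Remark 1.** This is Assumption 1 of [6] as it is used in the proof there. It is also paraphrased there as equicontinuity, which must be understood together with closedness. For example, the constant policies with values in $(0,1]$ are equicontinuous, but none of them minimizes the running cost $f(x,a)=a$.

### 3.2 The joint state–action process

Let $A=\prod_iA_i$. For $z=(x,a)\in\mathbb R^{dN}\times A$, stack the players' data into $\xi$, $b(z)$, $\sigma(z)$ and $\phi(t,x)=(\phi_i(t,x_i))_i$. Vectors and matrices carry the Euclidean norm. Then (3.1) reads

$$
dX^\phi_t=b(Z^\phi_t)\,dt+\sigma(Z^\phi_t)\,dW_t,\qquad X_0^\phi=\xi,\qquad Z^\phi_t:=\big(X^\phi_t,\phi(t,X^\phi_t)\big).
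$$

We recall the standard well-posedness theorem [8, Section 2.3]. Suppose an Itô equation has a deterministic initial value and continuous coefficients that are locally Lipschitz and of linear growth in space, uniformly in time. Then it has a unique continuous adapted solution, whose supremum over $[0,T]$ is square integrable. Since $A$ is bounded, this applies here, and

$$
\mathbb E\Big[\sup_{t\le T}|X_t^\phi|^2\Big]<\infty\qquad\text{for each }\phi\in\Pi.
\tag{3.3}
$$

In particular, all costs are finite. We never need (3.3) to hold uniformly in $\phi$.

## 4 Main Results

For $p\in(0,\infty)^N$, the rescaled potential of [6] is

$$
\Phi^p(\phi)=\mathbb E\bigg[\int_0^TF^p(Z^\phi_t)\,dt+G^p(X^\phi_T)\bigg],
$$

where

$$
F^p(x,a)=\sum_ip_if_i(x_i,a_i)+\sum_{i<j}\frac{p_i\lambda_{ij}+p_j\lambda_{ji}}2K(x_i-x_j),\qquad G^p(x)=\sum_ip_ig_i(x_i).
$$

Write $\operatorname{osc}K=\sup K-\inf K$, and set

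$$
r(p)=\max_{i\in[N]}\frac1{p_i}\sum_{j\ne i}|p_i\lambda_{ij}-p_j\lambda_{ji}|,\qquad \alpha(p)=\frac T2\,(\operatorname{osc}K)\,r(p).
$$

The first result compares the changes in $J_i$ and $\Phi^p$ under a unilateral deviation.

**Proposition 4.1.** *In the setting of Section 3.1, let $p\in(0,\infty)^N$, and let $\phi,\phi'\in\Pi$ differ only in component $i$. Then*

$$
\Big|p_i\big(J_i(\phi)-J_i(\phi')\big)-\big(\Phi^p(\phi)-\Phi^p(\phi')\big)\Big|\le p_i\,\alpha(p).
$$

Taking $p\equiv1$ gives the α-potential property of [6, Proposition 4.2]. The next result contains [6, Theorem 4.3].

**Theorem 4.2.** *In the setting of Section 3.1, suppose Assumption 1 holds, and let $p\in(0,\infty)^N$. Then $\Phi^p$ attains its minimum over $\Pi$. Every minimizer is an $\alpha(p)$-NE of the game (3.1)–(3.2), and*

$$
\alpha(p)\le T\|K\|_{L^\infty}\max_{i\in[N]}\frac1{p_i}\sum_{j\ne i}|p_i\lambda_{ij}-p_j\lambda_{ji}|.
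\tag{4.1}
$$

In particular, the minimizers are exact NEs when $p_i\lambda_{ij}=p_j\lambda_{ji}$ for all $i,j$.

**Remark 2 (The constant).** If $K\ge0$, then $\alpha(p)$ is at most half the right side of (4.1). The factor $1/2$ in $\alpha(p)$ cannot be lowered in general, as the following example shows.

Take $N=2$, $d=k=T=1$, $b_i(x,a)=a$, $\sigma_i=0$ and $\xi_i=0$. Let $K(x)=(1-|x|)^+$, $\lambda_{12}=1$, $\lambda_{21}=0$ and $p=(1,1)$, so that $\alpha(p)=1/2$. Use the constant policies $\Pi_1=\{0,v\}$ and $\Pi_2=\{0\}$, where $v\ge1$. Put $\delta=1-1/(2v)$, $f_1(x,a)=\delta a/(2v)$ and $f_2=g_1=g_2=0$.

Both profiles have $\Phi^p=1/2$, so both are minimizers. Switching from $0$ to $v$ lowers $J_1$ from $1$ to $1-\delta/2$, and this gain tends to $1/2$ as $v\to\infty$.

## 5 Proofs

### Proof of Proposition 4.1

Let $\mathcal K_{ij}(\phi)=\mathbb E\int_0^TK(X^\phi_{i,t}-X^\phi_{j,t})\,dt$. Since $K$ is even, $\mathcal K_{ij}=\mathcal K_{ji}$, and so

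$$
p_iJ_i-\Phi^p=\frac12\sum_{j\ne i}(p_i\lambda_{ij}-p_j\lambda_{ji})\,\mathcal K_{ij}-U_i,
$$

where $U_i$ collects the terms of $\Phi^p$ in which the index $i$ does not occur. Each $X_j^\phi$ depends only on $\phi_j$, so $U_i(\phi)=U_i(\phi')$. Each $\mathcal K_{ij}$ takes values in an interval of length $T\operatorname{osc}K$. Evaluating the identity at $\phi$ and $\phi'$ and subtracting proves the claim. ∎

### A discounted Itô identity

**Lemma 5.1.** *Let $dY_t=\beta_t\,dt+\gamma_t\,dW_t$ be an Itô process with $Y_0$ deterministic, and put $h_t=2Y_t\cdot\beta_t+|\gamma_t|^2$. Suppose that $S=\sup_{t\le T}|Y_t|^2+\int_0^T|h_t|\,dt$ is integrable. Let $\kappa\ge0$ be progressively measurable with $\int_0^T\kappa_t\,dt<\infty$ a.s., and put $w_t=\exp(-\int_0^t\kappa_s\,ds)$. Then*

$$
\mathbb E\bigg[w_T|Y_T|^2+\int_0^Tw_t\big(\kappa_t|Y_t|^2-h_t\big)\,dt\bigg]=|Y_0|^2.
$$

*Proof.* By Itô's formula, $M_t=w_t|Y_t|^2+\int_0^tw_s(\kappa_s|Y_s|^2-h_s)\,ds$ is a local martingale. Since $w_t+\int_0^tw_s\kappa_s\,ds=1$, we have $|M_t|\le S$. Hence $M$ is a martingale. ∎

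By (3.3) and the linear growth of $b$ and $\sigma$, the lemma applies to any state process $X^\phi$ and to the difference of any two.

### Proof of Theorem 4.2

If $\phi$ minimizes $\Phi^p$, then $\Phi^p(\phi)-\Phi^p(\phi')\le0$ in Proposition 4.1, so $\phi$ is an $\alpha(p)$-NE. The bound (4.1) holds because $\operatorname{osc}K\le2\|K\|_{L^\infty}$.

It remains to find a minimizer. By Assumption 1, some minimizing sequence $(\phi^n)$ converges locally uniformly to a profile $\phi\in\Pi$. Write $X^n,Z^n$ and $X,Z$ for the processes under $\phi^n$ and $\phi$.

**Step 1: A random discount gives convergence.** For $R\ge0$, let $\ell(R)$ be the least number that is at least $\operatorname{diam}A$ and is a Lipschitz constant of every $\phi(t,\cdot)$ on $\{|y|\le R+1\}$. Let $\varepsilon_n(R)$ be the supremum of $|\phi^n-\phi|$ on $[0,T]\times\{|y|\le R+1\}$. Both functions are finite and nondecreasing, hence Borel. Also $\varepsilon_n\le\operatorname{diam}A$, and $\varepsilon_n\to0$ pointwise.

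For all $t,x,y$,

$$
|\phi^n(t,y)-\phi(t,x)|\le\ell(|x|)\,|y-x|+\varepsilon_n(|x|).
\tag{5.1}
$$

Indeed, if $|y-x|\le1$, this is the triangle inequality through $\phi(t,y)$. Otherwise the left side is at most $\operatorname{diam}A\le\ell(|x|)\,|y-x|$.

Let $L$ be a Lipschitz constant of $b$ and $\sigma$, and put $c=(1+L)^2$. We apply Lemma 5.1 with

$$
Y=X^n-X,\qquad \kappa_t=c\,\big(1+2\ell(|X_t|)^2\big).
$$

Each path of $\kappa$ is bounded, because $X$ is continuous. By (5.1) and the choice of $L$, respectively,

$$
\kappa_t|Y_t|^2\ge c\,|Z^n_t-Z_t|^2-2c\,\varepsilon_n(|X_t|)^2,\qquad h_t\le(c-1)\,|Z^n_t-Z_t|^2.
$$

Since $Y_0=0$ and $w_T\le w_t\le1$, the lemma gives

$$
\mathbb E\bigg[w_T\Big(|X^n_T-X_T|^2+\int_0^T|Z^n_t-Z_t|^2\,dt\Big)\bigg]\le2c\,\mathbb E\int_0^T\varepsilon_n(|X_t|)^2\,dt.
$$

The right side tends to zero by bounded convergence. The weight $w_T$ is strictly positive and does not depend on $n$. Hence, along a subsequence,

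$$
X^n_T\to X_T\quad\text{a.s.},\qquad Z^n\to Z\quad d\mathbb P\otimes dt\text{-a.e.}
\tag{5.2}
$$

**Step 2: A constant discount bounds the integrands below.** Since $b$ and $\sigma$ grow at most linearly and $A$ is bounded, there is a constant $\mu>0$ such that

$$
q(z):=\mu|x|^2-2x\cdot b(z)-|\sigma(z)|^2\ge|x|^2-\mu\qquad\text{for all }z=(x,a).
$$

For any $\psi\in\Pi$, Lemma 5.1 with $Y=X^\psi$ and $\kappa\equiv\mu$ gives

$$
\mathbb E\bigg[\int_0^Te^{\mu(T-t)}q(Z^\psi_t)\,dt+|X^\psi_T|^2\bigg]=e^{\mu T}|\xi|^2.
\tag{5.3}
$$

Choose $C\ge0$ with $F^p,G^p\ge-C(1+|x|^2)$. The functions

$$
\widetilde F(t,z)=F^p(z)+Ce^{\mu(T-t)}q(z),\qquad \widetilde G(x)=G^p(x)+C|x|^2
$$

are continuous and bounded below by $-C(1+\mu e^{\mu T})$. By (5.3),

$$
\Phi^p(\psi)+Ce^{\mu T}|\xi|^2=\mathbb E\bigg[\int_0^T\widetilde F(t,Z^\psi_t)\,dt+\widetilde G(X^\psi_T)\bigg]\qquad\text{for all }\psi\in\Pi.
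\tag{5.4}
$$

**Step 3: Passing to the limit.** Take $\psi=\phi^n$ in (5.4), and apply Fatou's lemma to both terms along the subsequence in (5.2). This gives

$$
\Phi^p(\phi)\le\liminf_n\Phi^p(\phi^n)=\inf_\Pi\Phi^p.
$$

Thus $\phi$ is a minimizer. ∎

**Remark 3 (Continuity).** Steps 1–3 apply to any convergent sequence in $\Pi$, after passing to a subsequence that realizes the lower limit of the costs. They use only that $F^p$ and $G^p$ are continuous with at most quadratic growth. Every cost functional with such integrands is therefore lower semicontinuous on $\Pi$, and so is its negative. This recovers the continuity of $\Phi^p$ shown in [6], and also the existence of a minimizer of the social cost $\sum_iJ_i$, which is used there for the efficiency bounds.

## 6 Conclusions and Future Work

We have derived the main theorem of [6], under its original hypotheses, from one subtraction, one Itô identity and Fatou's lemma. When the costs $f_i,g_i$ are bounded below, Step 2 can be omitted and a single use of the identity suffices.

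The existence argument never uses that a policy depends only on its own vehicle's state. That restriction enters only in Proposition 4.1. Extending the theorem to compact classes of bounded, locally Lipschitz policies that observe neighboring vehicles therefore requires only a new bound on unilateral deviations.
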